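\documentclass[prl,twocolumn,aps]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\cG}{\mathcal{G}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\id}{\mathbf{1}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\diag}{\mathrm{diag}}
\newcommand*{\End}{\mathrm{End}}
\newcommand*{\Po}{\mathrm{Po}}
\newcommand*{\Mult}{\mathrm{Mult}}
\newcommand*{\Pf}{P^{\mathrm{fail}}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ket}[1]{| #1 \rangle}
\newcommand*{\bra}[1]{\langle #1 |}
\newcommand*{\proj}[1]{\ket{#1}\!\bra{#1}}

\begin{document}

\title{Reliable Quantum State Tomography at Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Predictions drawn from tomographic data are usually justified for independent and identically prepared systems. Christandl and Renner showed that they extend to $N$ systems of dimension $d$ in an arbitrary, randomly permuted state, at the cost of a factor of order $N^{d^2-1}$ in the failure probability. Here we show that the true cost is the square root of this. More generally, if the collection contains $m\geq 0$ further systems that are neither measured nor tested, the factor is at most $(10d)^{1/8}(1+\frac{N}{m+1})^{(d^2-1)/2}$. For all $N$ and $m$ this is optimal up to a constant depending only on $d$, and for large $m$ essentially only the prefactor $(10d)^{1/8}$ is in question. Our criterion for a reliable prediction is implied by the earlier one, and it applies to all measurements, including fully coherent ones. It rests on an explicit de Finetti reduction with optimal exponent, which also holds in the presence of quantum side information.
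\end{abstract}

\maketitle

A collection of systems can be symmetric under permutations and still behave in a way that independent systems rarely do. Take $N$ bits, in random order, of which exactly half are ones. Independent and identically distributed (i.i.d.) bits have this property with probability $O(N^{-1/2})$ at best. A failure probability computed under the i.i.d.\ assumption can therefore be too small by a factor of order $N^{1/2}$. Quantum systems allow a larger discrepancy. A permutation-invariant state of $N$ qubits can have total spin zero with certainty, whereas identically prepared qubits are found with total spin zero with probability $O(N^{-3/2})$. Any method that promises reliable predictions without independence has to pay at least this factor, and one would like to know whether it has to pay more.

For i.i.d.\ sources, rigorous error bars in state tomography are available in many forms~\cite{Blume,FaistRenner,Polytopes,Guta}. For general sources, the basic result is the theorem of Christandl and Renner~\cite{CR}, which covers every measurement and every prediction that can be phrased as a test. It relies on the postselection technique~\cite{CKR}. For $N$ systems of dimension $d$ it pays the factor
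\begin{equation}
c_N=\binom{N+d^2-1}{N},
\end{equation}
which for qubits is of order $N^3$.

Several ways of lowering this cost are known. Additional symmetries of the source reduce the exponent~\cite{Nahar}. Hayashi~\cite{Hayashi} constructed a universal state that dominates all permutation-invariant states with exponent $\frac{d(d+1)}{2}-1$~\cite{MosonyiOgawa}, although it is not given as a mixture of i.i.d.\ states. He also identified $\frac{d^2-1}{2}$ as the optimal coefficient for approximating \emph{i.i.d.}\ states universally in relative entropy. If the $N$ systems belong to a larger collection of size $M=N+m$, one can instead use finite de Finetti theorems~\cite{CKMR,JWX} or the reductions for learning algorithms in~\cite{FKMO}. These have additive errors and require $M\gg N$. For measurements on individual systems, the time-averaged state of a non-i.i.d.\ source can also be estimated directly~\cite{Zambrano}.

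The work closest to ours is that of Ye, Bergh and Datta~\cite{YBD}. They prove a de Finetti theorem in the form of an operator inequality with factor $(1-d^2N/M)^{-1}$, and trace it to an argument in~\cite{CKMR}. When left unsimplified, that argument gives the factor $c_M/c_m$ for all $m$ (see Section~3 of the \emph{Supplemental Information}). We take this as the benchmark. It equals $c_N$ for $m=0$ and behaves like $(M/m)^{d^2-1}$ for large $m$.

In this Letter we determine the optimal factor up to a constant depending only on $d$. It is of order $(\frac{M+1}{m+1})^{(d^2-1)/2}$, the square root of the benchmark. In particular, the spin-zero example is the worst case up to a constant.

We first fix the scenario and recall the theorem of~\cite{CR}. We then give a criterion that contains it (Theorem~\ref{thm:main}) and show that the resulting factor cannot be improved (Theorem~\ref{thm:lower}). For criteria phrased through a posterior distribution, we find a prior with the best possible exponent (Theorem~\ref{thm:prior}). Finally, we turn i.i.d.\ error bars into error bars for finite collections (Corollary~\ref{cor:bars}).

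\bigskip
\emph{General Scenario.---}We use the setup of~\cite{CR}, with $m\geq0$ spare systems added. There are $M=n+k+m$ systems, each with Hilbert space $\cH\cong\mathbb{C}^d$, where $d\geq2$. They are put in random order, so their joint state $\rho^M$ is permutation invariant but otherwise arbitrary. We set $N=n+k$ and write $\rho^j$ for the marginal on $j$ systems.

The first $n$ systems are measured with a POVM $\{B\}$. On outcome $B$, the next $k$ systems are left in a state $\rho^k_B$. A prediction about them is a test, specified by the operator $0\leq T_B\leq\id$ on $\cH^{\otimes k}$ that represents its failure. The overall failure probability is
\begin{equation}
\Pf(\rho^M)=\big\langle\tr[T_B\rho^k_B]\big\rangle_B=\sum_B\tr[(B\otimes T_B)\rho^N].
\end{equation}
For continuous outcomes, sums are read as integrals. Nothing is done to the spare systems, and the scenario of~\cite{CR} is the case $m=0$. The failure probability of the same procedure on an i.i.d.\ source is
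\begin{equation}
p(\sigma)=\sum_B\tr[B\sigma^{\otimes n}]\,\tr[T_B\sigma^{\otimes k}].
\end{equation}

Let $d\sigma$ be the normalised Hilbert--Schmidt measure, and let $\mu_B(\sigma)$ be the probability density proportional to $\tr[B\sigma^{\otimes n}]$. Theorem~1 of~\cite{CR} states that $\Pf\leq\eps$ whenever
\begin{equation}\label{eq:CR}
\int\mu_B(\sigma)\,\tr[T_B\sigma^{\otimes k}]\,d\sigma\leq\frac{\eps}{c_N}\quad\text{for all }B.
\end{equation}

\bigskip
\emph{Reliable Predictions.---}Our criterion assigns to each state $\sigma$ a weight that depends only on its eigenvalues $x_1\geq\dots\geq x_d$. Let $Y_j$ be the set of integer vectors $\nu_1\geq\dots\geq\nu_d\geq0$ with sum $j$, and define
\begin{equation}\label{eq:weight}
\alpha_j(\sigma)=\max_{\nu\in Y_j}\,j!\prod_{i=1}^d\frac{(d-i)!\;x_i^{\nu_i}}{(\nu_i+d-i)!},
\quad w(\sigma)=\frac{\alpha_m(\sigma)}{\alpha_M(\sigma)}.
\end{equation}
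Only finitely many spectra have to be checked. We denote by $\cG$ the set of states with eigenvalues
\begin{equation}\label{eq:grid}
x_i=\frac{\lambda_i+d-i}{M+s},\qquad s=\frac{d(d-1)}{2},
\end{equation}
for some $\lambda\in Y_M$. We also put $c'_j=\binom{j+d(d+1)/2-1}{j}$.

\begin{theorem}[Reliable Predictions]\label{thm:main}
Suppose that
\begin{equation}\label{eq:crit}
w(\sigma)\,p(\sigma)\leq\eps\quad\text{for all }\sigma\in\cG .
\end{equation}
Then $\Pf(\rho^M)\leq\eps$ for every permutation-invariant $\rho^M$. Moreover:

(i) The largest weight, $\kappa=\max_{\sigma\in\cG}w(\sigma)$, satisfies
\begin{equation}\label{eq:kappa}
\kappa\leq\min\bigg\{(10d)^{\frac18}\Big(\frac{M+1}{m+1}\Big)^{\frac{d^2-1}{2}},\ \frac{c'_M}{c'_m}\bigg\},
\end{equation}
and $\Pf(\rho^M)\leq\kappa\max_\sigma p(\sigma)$.

(ii) For every $m\geq0$, condition~\eqref{eq:CR} implies~\eqref{eq:crit}.
\end{theorem}

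By (ii), every prediction certified by~\eqref{eq:CR} is also certified by Theorem~\ref{thm:main}. The first bound in~\eqref{eq:kappa} halves the exponent of the benchmark. The second shows that $\kappa<c_M/c_m$ for all $N\geq1$ and all $m$, so there is no range of parameters in which we lose. For $N=10^4$ qubits and $m=0$, the factor drops from $c_N>1.6\times10^{11}$ to $\kappa<1.5\times10^6$.

The proof is given in the \emph{Supplemental Information}. Its core is the operator inequality
\begin{equation}\label{eq:dom}
\rho^N\leq\int w(\sigma)\,\sigma^{\otimes N}\,P(d\sigma)\leq\kappa\int\sigma^{\otimes N}\,P(d\sigma).
\end{equation}
Here $P$ is the distribution of the estimate obtained by applying Keyl's measurement~\cite{Keyl} to all $M$ systems and reporting the shifted spectrum~\eqref{eq:grid}. This measurement is only a device of the proof and is never carried out.

The generalisation of the spin-zero example gives a matching lower bound. It holds for every division of the collection into measured, tested and spare systems.

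\begin{theorem}[Optimality]\label{thm:lower}
For all $n,k,m\geq0$ there are a POVM, tests and a permutation-invariant state $\rho^M$ such that
\begin{equation}\label{eq:lower}
\Pf(\rho^M)\geq\Big(\frac{M+d^2}{m+d^2+3d}\Big)^{\frac{d^2-1}{2}}\max_\sigma p(\sigma)>0 .
\end{equation}
The term $3d$ can be omitted if $d$ divides $n$, $k$ and $m$.
\end{theorem}

The ratio between the upper bound~\eqref{eq:kappa} and the factor in~\eqref{eq:lower} is at most
\[
(10d)^{\frac18}\Big(\frac{m+d^2+3d}{m+1}\Big)^{\frac{d^2-1}{2}} .
\]
This expression does not depend on $n$ or $k$, is bounded in $m$, and tends to $(10d)^{1/8}$ as $m\to\infty$. The same lower bound applies to the factor in~\eqref{eq:dom}, however the mixture is chosen.

One may prefer a criterion of exactly the form~\eqref{eq:CR}, with a single posterior average for each outcome. It then pays to change the prior. Let $\pi$ be the distribution of $U\diag(x)U^\dagger$, where $U$ is a Haar-random unitary and $x$ is an independent probability vector with density proportional to $\prod_ix_i^{d-i}$. For a qubit, this means that the length of the Bloch vector is uniformly distributed. Let $\pi_B(d\sigma)$ be the probability measure proportional to $\tr[B\sigma^{\otimes n}]\,\pi(d\sigma)$.

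\begin{theorem}[Reliable Predictions from a Posterior]\label{thm:prior}
Suppose that
\begin{equation}\label{eq:post}
\int\tr[T_B\sigma^{\otimes k}]\,\pi_B(d\sigma)\leq\frac{\eps}{c'_N}\quad\text{for all }B.
\end{equation}
Then $\Pf(\rho^N)\leq\eps$ for every permutation-invariant $\rho^N$. Conversely, if this implication holds for some prior and all $n+k=N$ with a number $C$ in place of $c'_N$, then $C\geq(N+1)^{d(d+1)/2-1}/(d^2-1)!$.
\end{theorem}

The exponent is that of Hayashi's universal state~\cite{Hayashi}. The point of Theorem~\ref{thm:prior} is that an explicit prior attains it, with a factor in closed form. The converse also explains why the mixture in~\eqref{eq:dom} has to depend on the source: for $m=0$, no fixed mixture reaches the exponent $\frac{d^2-1}{2}$.

\bigskip
\emph{Confidence Regions.---}Theorem~\ref{thm:main} can be combined with any construction of confidence regions for i.i.d.\ sources. Let $\Gamma_B$ be such regions, with confidence level $1-\frac{\eps}{2\kappa}$. Choose tests with $\tr[T_B\sigma^{\otimes k}]\leq\frac{\eps}{2\kappa}$ for all $\sigma\in\Gamma_B$. Then $p(\sigma)\leq\eps/\kappa$ for every $\sigma$, so these tests fail with probability at most $\eps$ on any source.

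In a finite collection there is no underlying state $\sigma$ for a region to contain. Its role is taken by $\rho^1_B$, the state of one unmeasured system given the outcome~\cite{FKMO}. We write $\Delta(\sigma,\sigma')=\frac12\|\sigma-\sigma'\|_1$.

\begin{corollary}[Confidence Regions for Finite Collections]\label{cor:bars}
Let $k\geq1$, and let each outcome $B$ determine an estimate $\hat\sigma_B$. Suppose there are $A,b>0$ such that, for all states $\sigma$,
\begin{equation}\label{eq:moment}
\sum_B\tr[B\sigma^{\otimes n}]\,e^{b\Delta(\hat\sigma_B,\sigma)^2}\leq A .
\end{equation}
Then, for every permutation-invariant $\rho^M$ and $0<\eps<1$,
\[
\mathrm{Prob}_B\big[\Delta(\hat\sigma_B,\rho^1_B)\leq\delta\big]\geq1-\eps,\quad
\delta^2=\Big(\frac1b+\frac1k\Big)\ln\frac{2A\kappa}{\eps}.
\]
\end{corollary}

For the covariant measurement analysed in~\cite{PSTW}, with $n=k=m$ even, this gives
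\begin{equation}\label{eq:radius}
\delta^2\leq\frac{4d^2+3\ln(1/\eps)}{n}
\end{equation}
(see Section~2 of the \emph{Supplemental Information}). A collection of $O((d^2+\ln\frac1\eps)/\delta^2)$ systems in an arbitrary state therefore suffices, which is the optimal order already for i.i.d.\ sources~\cite{Haah,PSTW}. The factor $c_N$ would introduce an additional logarithm of $n/d^2$. The benchmark $c_M/c_m$ would give the same order as~\eqref{eq:radius}, with a larger constant.

\bigskip
\emph{Conclusion.---}For arbitrary measurements and tests, giving up the i.i.d.\ assumption costs a factor of order $(\frac{M+1}{m+1})^{(d^2-1)/2}$ in the failure probability. Each real parameter of the density operator contributes one half to the exponent, as each parameter of a classical distribution does in the opening example. Since~\eqref{eq:dom} makes no reference to tomography, it applies to any event whose probability has been bounded for all i.i.d.\ states.

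We have not determined the exact constant in front of this power. Nor do we improve the variant in the supplement of~\cite{CR} in which the tests also act on a purification of each system. Tests that act on an arbitrary reference system, left untouched by the permutations, are covered by Theorem~\ref{thm:dom} below.

\newpage
\onecolumngrid
\appendix

\section*{{\Large Supplemental Information}}

Section~1 contains the proofs of all statements made in the Letter, together with a version of~\eqref{eq:dom} that allows side information. Section~2 derives the radius~\eqref{eq:radius}. Section~3 relates the proof to earlier arguments.

\section{1 $\quad$ Statements and Proofs}

We use the following standard facts about Schur--Weyl duality~\cite{FH}. There is a unitary identification
\[
\cH^{\otimes j}\cong\bigoplus_{\nu\in Y_j}V_\nu\otimes S_\nu,\qquad X^{\otimes j}=\bigoplus_{\nu\in Y_j}X_\nu\otimes\id\quad\text{for all }X\in\End(\cH).
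\]
The $V_\nu$ are inequivalent irreducible representations of $U(d)$, and the $S_\nu$ are inequivalent irreducible representations of the permutation group. The permutation-invariant operators are thus the elements of $\bigoplus_\nu\End(V_\nu)\otimes\id$. With $r_i=\nu_i+d-i$,
\begin{equation}\label{eq:dims}
\dim V_\nu=\frac{\prod_{i<i'}(r_i-r_{i'})}{\prod_i(d-i)!},\qquad
\dim S_\nu=\frac{j!\,\prod_{i<i'}(r_i-r_{i'})}{\prod_ir_i!}.
\end{equation}
Let $X=\diag(x)$ with all $x_i\geq0$. Then $X_\nu\geq0$, and the unit highest weight vector $e_\nu\in V_\nu$ is an eigenvector of $X_\nu$ with eigenvalue $x^\nu=\prod_ix_i^{\nu_i}$, where $0^0=1$. If $x_1\geq\dots\geq x_d$, this is the largest eigenvalue.

For any vector $\nu$ of $d$ nonnegative integers with sum $j$, ordered or not, we set
\[
a_j(\nu,x)=j!\prod_{i=1}^d\frac{(d-i)!\;x_i^{\nu_i}}{(\nu_i+d-i)!}.
\]
Thus $\alpha_j=\max_{\nu\in Y_j}a_j(\nu,x)$ when $x$ is the ordered spectrum, and~\eqref{eq:dims} gives
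\begin{equation}\label{eq:a}
a_j(\nu,x)=\frac{\dim S_\nu}{\dim V_\nu}\,x^\nu\qquad(\nu\in Y_j).
\end{equation}

To describe purifications, we take $\cK\cong\cH$ and identify $(\cH\otimes\cK)^{\otimes j}$ with $\End(\cH^{\otimes j})$, equipped with the Hilbert--Schmidt inner product. Operators on the systems $\cH$ then act by left multiplication, and the vector $Z$ has marginal $ZZ^\dagger$ on $\cH^{\otimes j}$. The symmetric subspace of $(\cH\otimes\cK)^{\otimes j}$ becomes $\bigoplus_\nu\End(V_\nu)\otimes\id$. Its dimension is $c_j=\sum_\nu(\dim V_\nu)^2$, and the projector onto it is $c_j\int\proj{\psi}^{\otimes j}d\psi$, where $d\psi$ is the uniform measure on unit vectors of $\cH\otimes\cK$. The marginal of $\psi$ on $\cH$ is distributed according to $d\sigma$. Summing $ZZ^\dagger$ over an orthonormal basis of the symmetric subspace therefore gives
\begin{equation}\label{eq:HS}
c_j\int\sigma^{\otimes j}d\sigma=\bigoplus_{\nu\in Y_j}\frac{\dim V_\nu}{\dim S_\nu}\,\id_{V_\nu\otimes S_\nu}.
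\end{equation}

The first two lemmas collect the properties of the weights.

\begin{lemma}\label{lem:contain}
For every state $\sigma$,
\[
w(\sigma)\,\sigma^{\otimes N}\leq c_N\int\sigma'^{\otimes N}d\sigma' .
\]
\end{lemma}

\begin{proof}
Let $x$ be the ordered spectrum of $\sigma$. In the block $\nu$, the operator $\sigma^{\otimes N}$ is at most $x^\nu\id$. By~\eqref{eq:a} and~\eqref{eq:HS}, $\sigma^{\otimes N}\leq\alpha_Nc_N\int\sigma'^{\otimes N}d\sigma'$. It remains to show that $\alpha_m\alpha_N\leq\alpha_M$. For $\eta\in Y_m$ and $\nu\in Y_N$ we have $\eta+\nu\in Y_M$, and
\[
\binom MN a_m(\eta,x)\,a_N(\nu,x)=a_M(\eta+\nu,x)\prod_{i=1}^d\prod_{h=1}^{\nu_i}\frac{\eta_i+d-i+h}{d-i+h}
\leq a_M(\eta+\nu,x)\prod_{i=1}^d\binom{\eta_i+\nu_i}{\nu_i}.
\]
The last product is at most $\binom MN$, being one term in Vandermonde's identity. Maximising over $\eta$ and $\nu$ completes the proof.
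\end{proof}

\begin{lemma}\label{lem:weights}
Let $\lambda\in Y_M$, and let $\sigma$ have the spectrum $x$ given by~\eqref{eq:grid}. Then $\alpha_M(\sigma)=a_M(\lambda,x)$, and
\[
w(\sigma)\leq\frac{c'_M}{c'_m},\qquad
w(\sigma)\leq(10d)^{\frac18}\Big(\frac{M+s}{m+s}\Big)^{\frac{d-1}{2}}\prod_{h=1}^s\frac{M+h}{m+h}.
\]
\end{lemma}

\begin{proof}
Put $l_i=\lambda_i+d-i$, $L=M+s$ and $L'=m+s\geq1$. The $l_i$ are distinct nonnegative integers with sum $L$, and $x_i=l_i/L$. Only $l_d$ can vanish. Write $\Mult_J(r)=J!\prod_ix_i^{r_i}/r_i!$ for the multinomial probabilities with $J$ trials. With $r_i=\nu_i+d-i$ we have
\begin{equation}\label{eq:mult}
a_j(\nu,x)=\frac{j!}{(j+s)!}\,\Mult_{j+s}(r)\prod_{i<d}\frac{(d-i)!}{x_i^{d-i}} .
\end{equation}
Each factor $l_i^{r_i}/r_i!$ is maximal at $r_i=l_i$, so $\Mult_L(r)\leq\Mult_L(l)$ for all $r$. Hence $\lambda$ maximises $a_M(\cdot,x)$, even among unordered vectors. This proves the first claim.

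For the first bound on $w$, let $\nu$ be any vector of nonnegative integers with sum $j$. Increasing $\nu_i$ by one multiplies $a_j(\nu,x)$ by $(j+1)x_i/(\nu_i+d-i+1)$. The $x_i$ sum to one, and the denominators sum to $j+d(d+1)/2$. For at least one $i$ the multiplier is therefore at least
\[
\frac{j+1}{j+d(d+1)/2}=\frac{c'_j}{c'_{j+1}} .
\]
Starting from a maximiser for $\alpha_m$, we take $N$ such steps. We arrive at a possibly unordered vector with $a_M\geq\alpha_mc'_m/c'_M$. By the previous paragraph, this value is at most $\alpha_M$, so $w\leq c'_M/c'_m$.

For the second bound,~\eqref{eq:mult} shows that
\begin{equation}\label{eq:wratio}
w(\sigma)=\frac{\Mult_{L'}(r)}{\Mult_L(l)}\,\prod_{h=1}^s\frac{M+h}{m+h}
\end{equation}
for some vector $r$ of distinct nonnegative integers with sum $L'$. Let $\Po_u(h)=e^{-u}u^h/h!$ and $t=L'/L\leq1$. Then
\begin{equation}\label{eq:poisson}
\frac{\Mult_{L'}(r)}{\Mult_L(l)}=\frac{\Po_L(L)}{\Po_{L'}(L')}\prod_{i=1}^d\frac{\Po_{tl_i}(r_i)}{\Po_{l_i}(l_i)} .
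\end{equation}
We need two estimates:
\begin{align}
e^{-\frac1{12h}}\leq\sqrt{2\pi h}\;\Po_h(h)&\leq1 &&\text{for integers }h\geq1,\label{eq:stirling}\\
\sqrt{2\pi u}\;\Po_u(h)&\leq e^{\frac1{12(2h+1)}} &&\text{for integers }h\geq0\text{ and real }u>0.\label{eq:burnside}
\end{align}
The first is Stirling's formula with its usual error bounds. The second is the error bound for Burnside's variant of that formula, and we include a proof. The left-hand side is maximal at $u=h+\frac12$. Let $\beta_h$ be the logarithm of the maximum, so that $\beta_h\to0$ by Stirling's formula. For $h\geq1$,
\[
\beta_{h-1}-\beta_h=\ln h-\int_{h-1/2}^{h+1/2}\ln u\,du=-\int_0^{1/2}\ln\Big(1-\frac{u^2}{h^2}\Big)du
\leq\frac{1}{24(h^2-\frac14)}=\frac1{12}\Big(\frac1{2h-1}-\frac1{2h+1}\Big).
\]
Summing these differences gives~\eqref{eq:burnside}.

We now bound the factors in~\eqref{eq:poisson}. The first is at most $t^{1/2}e^{1/(12L')}$. A factor with $l_i=0$ is at most one. A factor with $l_i\geq1$ is at most $t^{-1/2}\exp\big(\frac1{12(2r_i+1)}+\frac1{12l_i}\big)$. The whole expression is thus at most $t^{-(d-1)/2}e^{\theta/12}$, where
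\[
\theta=\frac1{L'}+\sum_i\frac1{2r_i+1}+\sum_{i:\,l_i\geq1}\frac1{l_i}
\leq1+\Big(1+\tfrac12\ln(2d)\Big)+(1+\ln d)\leq\tfrac32\ln(10d).
\]
In the first inequality we used that the $r_i$ are distinct and that the $l_i$ are distinct. Inserting the result into~\eqref{eq:wratio} proves the second bound.
\end{proof}

The next lemma explains where the numbers $\alpha_j$ come from. We denote by $dU$ the normalised Haar measure on $U(d)$.

\begin{lemma}\label{lem:frame}
Let $X=\diag(x)$ be a state with $x_1\geq\dots\geq x_d$, and let $\psi_U=U\sqrt X\in\cH\otimes\cK$, which is a purification of $UXU^\dagger$. The operator
\[
G_j=\int\proj{\psi_U}^{\otimes j}\,dU
\]
is supported on the symmetric subspace, where it acts as
\begin{equation}\label{eq:G}
G_j(Z\otimes\id)=\frac{\dim S_\nu}{\dim V_\nu}\,(ZX_\nu)\otimes\id\qquad\text{for }Z\in\End(V_\nu).
\end{equation}
In particular, $0\leq G_j\leq\alpha_j(X)\,\id$.
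\end{lemma}

\begin{proof}
The vector $\psi_U^{\otimes j}=\bigoplus_\nu U_\nu X_\nu^{1/2}\otimes\id$ is symmetric. Its inner product with $Z\otimes\id$ is $\dim S_\nu\,\tr[U_\nu^\dagger ZX_\nu^{1/2}]$. The Schur orthogonality relations state that
\[
\int U_{\nu'}\,\tr[U_\nu^\dagger C]\,dU=\frac{\delta_{\nu\nu'}}{\dim V_\nu}\,C\qquad\text{for }C\in\End(V_\nu).
\]
Taking $C=ZX_\nu^{1/2}$ gives~\eqref{eq:G}. Right multiplication by $X_\nu$ has norm $x^\nu$, so the last claim follows from~\eqref{eq:a}.
\end{proof}

Keyl's measurement~\cite{Keyl} on $\cH^{\otimes M}$ has outcomes $(\lambda,U)\in Y_M\times U(d)$ and operators
\[
E_{\lambda,U}=\dim V_\lambda\;U_\lambda\proj{e_\lambda}U_\lambda^\dagger\otimes\id_{S_\lambda}.
\]
By Schur's lemma, $\sum_\lambda\int E_{\lambda,U}\,dU=\id$. To the outcome $(\lambda,U)$ we assign the state $\sigma_{\lambda,U}=U\diag(x)U^\dagger\in\cG$, with $x$ as in~\eqref{eq:grid}.

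\begin{theorem}[De Finetti Reduction]\label{thm:dom}
Let $\cR$ be a finite-dimensional Hilbert space. Let $\rho$ be a state on $\cR\otimes\cH^{\otimes M}$ that is invariant under permutations of the $M$ systems, and let $\rho^{\cR N}$ be its marginal on $\cR$ and the first $N$ systems. Set $\omega_{\lambda,U}=\tr_{\cH^{\otimes M}}[(\id_\cR\otimes E_{\lambda,U})\rho]$. Then
\begin{equation}\label{eq:domR}
\rho^{\cR N}\leq\sum_{\lambda\in Y_M}\int w(\sigma_{\lambda,U})\;\omega_{\lambda,U}\otimes\sigma_{\lambda,U}^{\otimes N}\,dU .
\end{equation}
\end{theorem}

For one-dimensional $\cR$, the numbers $\omega_{\lambda,U}$ form a probability density, and we obtain~\eqref{eq:dom}.

\begin{proof}
By Schur--Weyl duality, $\rho$ is a convex combination of states
\[
\proj u\otimes\frac{\id_{S_\lambda}}{\dim S_\lambda},\qquad\lambda\in Y_M,\quad u\in\cR\otimes V_\lambda,\quad\|u\|=1 .
\]
Both sides of~\eqref{eq:domR} are linear in $\rho$, so we may assume that $\rho$ is one of these states. Only the term $\lambda$ then contributes to the right-hand side. Let $x$ be given by~\eqref{eq:grid}, and let $\psi_U$, $G_j$ and $\alpha_j$ refer to $X=\diag(x)$.

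Write $u=\sum_i\ket i\otimes u_i$ for an orthonormal basis $\{\ket i\}$ of $\cR$. We purify $\rho$ by
\[
v=\frac1{\sqrt{\dim S_\lambda}}\sum_i\ket i\otimes\big(\ket{u_i}\!\bra{e_\lambda}\otimes\id_{S_\lambda}\big)\ \in\ \cR\otimes(\cH\otimes\cK)^{\otimes M}.
\]
The purifying part is thus fixed to the highest weight vector. Equations~\eqref{eq:G} and~\eqref{eq:a}, together with Lemma~\ref{lem:weights}, give
\begin{equation}\label{eq:eigen}
G_Mv=a_M(\lambda,x)\,v=\alpha_Mv .
\end{equation}
Here and below, identity operators on the remaining factors are omitted.

Consider the partial inner products of $v$ with $\psi_U$ on the last $m$ systems and on all $M$ systems,
\[
y_U=\bra{\psi_U}^{\otimes m}v\ \in\ \cR\otimes(\cH\otimes\cK)^{\otimes N},\qquad
z_U=\bra{\psi_U}^{\otimes M}v\ \in\ \cR .
\]
Explicitly, $z_U=\sqrt{x^\lambda\dim S_\lambda}\;(\id_\cR\otimes\bra{e_\lambda}U_\lambda^\dagger)\,u$. By~\eqref{eq:a}, this means that
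\begin{equation}\label{eq:z}
\proj{z_U}=\alpha_M\,\omega_{\lambda,U}.
\end{equation}

Now let $W\geq0$ be any operator on $\cR\otimes\cH^{\otimes N}$, and put $\Lambda=\tr[W\rho^{\cR N}]=\bra vW\ket v$. By~\eqref{eq:eigen},
\[
\alpha_M\Lambda=\bra vWG_M\ket v=\int\bra{y_U}W\ket{z_U\otimes\psi_U^{\otimes N}}\,dU .
\]
The Cauchy--Schwarz inequality yields
\[
\alpha_M^2\Lambda^2\leq\int\bra{y_U}W\ket{y_U}\,dU\ \cdot\int\bra{z_U\otimes\psi_U^{\otimes N}}W\ket{z_U\otimes\psi_U^{\otimes N}}\,dU .
\]
The first integral equals $\bra vW\otimes G_m\ket v$, with $G_m$ acting on the last $m$ systems. By Lemma~\ref{lem:frame} and the positivity of $W$, it is at most $\alpha_m\Lambda$. By~\eqref{eq:z}, the second integral equals $\alpha_M\int\tr[W(\omega_{\lambda,U}\otimes\sigma_{\lambda,U}^{\otimes N})]\,dU$. We conclude that
\[
\Lambda\leq\frac{\alpha_m}{\alpha_M}\int\tr\big[W(\omega_{\lambda,U}\otimes\sigma_{\lambda,U}^{\otimes N})\big]\,dU ,
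\]
which also holds trivially if $\Lambda=0$. Since $W\geq0$ was arbitrary, this is~\eqref{eq:domR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking the trace of~\eqref{eq:dom} with $\sum_BB\otimes T_B\geq0$ gives
\[
\Pf(\rho^M)\leq\int w(\sigma)\,p(\sigma)\,P(d\sigma),
\]
where $P$ is a probability measure on $\cG$. This proves the main assertion and the inequality $\Pf\leq\kappa\max_\sigma p(\sigma)$. The bounds~\eqref{eq:kappa} follow from Lemma~\ref{lem:weights}, because $\frac{M+h}{m+h}\leq\frac{M+1}{m+1}$ for $h\geq1$ and $s+\frac{d-1}2=\frac{d^2-1}2$.

For (ii), let $\gamma_B=\int\tr[B\sigma^{\otimes n}]\,d\sigma$ be the normalisation of $\mu_B$, and note that $\sum_B\gamma_B=1$. Lemma~\ref{lem:contain} and~\eqref{eq:CR} imply that, for every $\sigma$,
\[
w(\sigma)\,p(\sigma)\leq c_N\sum_B\gamma_B\int\mu_B(\sigma')\,\tr[T_B\sigma'^{\otimes k}]\,d\sigma'\leq\eps .\qedhere
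\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a multiple $j$ of $d$, let $\Pi_j$ be the projector onto the block $\nu=(j/d,\dots,j/d)$, with $\Pi_0=1$. Its range consists of the vectors that every $U^{\otimes j}$ multiplies by $(\det U)^{j/d}$. Consequently $\Pi_j\otimes\Pi_{j'}\leq\Pi_{j+j'}$. Since $\det\sigma\leq d^{-d}$, equation~\eqref{eq:dims} gives
\[
\tr[\Pi_j\sigma^{\otimes j}]=(\det\sigma)^{j/d}\,\tr\Pi_j\leq q_j:=\frac{\tr\Pi_j}{d^j}=\frac{j!}{d^j}\prod_{i=1}^d\frac{(d-i)!}{(j/d+d-i)!},
\]
with equality for $\sigma=\id/d$.

Round $n$ and $k$ down to multiples $n'$ and $k'$ of $d$, and round $M$ up to a multiple $M'$ of $d$. Then $m'=M'-n'-k'$ satisfies $0\leq m'\leq m+3d$. Let $\rho^M$ be the marginal of $\Pi_{M'}/\tr\Pi_{M'}$, which is permutation invariant. The POVM is $\{\Pi_{n'},\id-\Pi_{n'}\}$, applied to $n'$ of the measured systems. On the first outcome we take $T_B=\Pi_{k'}$, applied to $k'$ of the tested systems. On the second we take $T_B=0$. Then $\max_\sigma p(\sigma)=q_{n'}q_{k'}>0$, whereas
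\[
\Pf(\rho^M)\geq\frac{\tr[(\Pi_{n'}\otimes\Pi_{k'}\otimes\Pi_{m'})\Pi_{M'}]}{\tr\Pi_{M'}}=q_{n'}q_{k'}\,\frac{q_{m'}}{q_{M'}} .
\]
To bound the last ratio, we use the formula for $q_j$ and the inequality $\ln u\geq1-1/u$:
\[
\ln\frac{q_j}{q_{j+d}}=\sum_{i=1}^d\ln\frac{j+di}{j+i}\geq\sum_{i=1}^d\frac{(d-1)i}{j+d^2}
=\frac{d^2-1}2\cdot\frac d{j+d^2}\geq\frac{d^2-1}2\ln\frac{j+d+d^2}{j+d^2}.
\]
Summing over $j=m',m'+d,\dots,M'-d$ gives
\[
\frac{q_{m'}}{q_{M'}}\geq\Big(\frac{M'+d^2}{m'+d^2}\Big)^{\frac{d^2-1}2}.
\]
This implies~\eqref{eq:lower}. If $d$ divides $n$, $k$ and $m$, then $M'=M$ and $m'=m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
The vector $x$ has the Dirichlet distribution with parameters $(d,d-1,\dots,1)$, whose sum is $D=d(d+1)/2$. For $\nu\in Y_N$, its moments are
\[
\mathbb E\,x^\nu=\frac{(D-1)!}{(N+D-1)!}\prod_{i=1}^d\frac{(\nu_i+d-i)!}{(d-i)!}=\frac1{c'_N}\,\frac{\dim V_\nu}{\dim S_\nu},
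\]
where we used~\eqref{eq:dims}. Let $X=\diag(x)$ and $\tau=\int\sigma^{\otimes N}\pi(d\sigma)$. By Schur's lemma, $\tau$ acts on the block $\nu$ as the scalar $\mathbb E\,\tr X_\nu/\dim V_\nu$. Since $\tr X_\nu\geq x^\nu$ whether or not $x$ is ordered,
\[
c'_N\,\tau\geq\bigoplus_{\nu\in Y_N}\frac{\id_{V_\nu\otimes S_\nu}}{\dim S_\nu}.
\]
A permutation-invariant state has the form $\rho^N=\bigoplus_\nu\rho_\nu\otimes\id/\dim S_\nu$ with $\rho_\nu\geq0$ and $\sum_\nu\tr\rho_\nu=1$. Hence $\rho^N\leq c'_N\tau$, and~\eqref{eq:post} gives
\[
\Pf(\rho^N)\leq c'_N\sum_B\tr[(B\otimes\id)\tau]\int\tr[T_B\sigma^{\otimes k}]\,\pi_B(d\sigma)\leq\eps .
\]

For the converse, take $n=0$ and $k=N$. Write the mixture associated with the given prior as $\bigoplus_\nu\tau_\nu\otimes\id/\dim S_\nu$, and set $Q=\sum_\nu\dim V_\nu$. The operators $\tau_\nu$ have $Q$ eigenvalues in total, and these sum to one. So there are $\nu$ and a unit vector $u\in V_\nu$ with $\bra u\tau_\nu\ket u\leq1/Q$. The test $T=\proj u\otimes\id_{S_\nu}$ fails with probability at most $1/Q$ under the prior, and with certainty on the permutation-invariant state $T/\dim S_\nu$. Applying the assumed implication with $\eps=C/Q$ gives $C\geq Q$. Finally, $\dim V_\nu\leq(N+1)^s$ by~\eqref{eq:dims}, so
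\[
Q\geq\frac{\sum_\nu(\dim V_\nu)^2}{(N+1)^s}=\frac{c_N}{(N+1)^s}\geq\frac{(N+1)^{D-1}}{(d^2-1)!}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bars}]
Fix $\rho^M$. Let $O_B$ be the projector onto the positive part of $\rho^1_B-\hat\sigma_B$, with $O_B=0$ for outcomes that do not occur. Let $O_B^{(j)}$ denote this operator on the $j$th tested system, and define the observable
\[
F_B=\frac1k\sum_{j=1}^kO_B^{(j)}-\tr[O_B\hat\sigma_B]\,\id .
\]
Its mean in the state $\rho^k_B$ is $\Delta(\hat\sigma_B,\rho^1_B)$. Put $\zeta=(1/b+1/k)^{-1}$ and $g(y)=e^{\zeta y_+^2}$, where $y_+=\max\{y,0\}$, and let $W=\sum_BB\otimes g(F_B)\geq0$. As $g$ is convex, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Big\langle e^{\zeta\Delta(\hat\sigma_B,\rho^1_B)^2}\Big\rangle_B\leq\tr[W\rho^N].
\end{equation}

Next, fix $B$ and measure $F_B$ on $\sigma^{\otimes k}$. The result is at most $\xi+\Delta(\hat\sigma_B,\sigma)$, where $\xi$ is the centred average of $k$ i.i.d.\ bits. By the Cauchy--Schwarz inequality,
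\[
\zeta\big(\xi_++\Delta(\hat\sigma_B,\sigma)\big)^2\leq k\xi_+^2+b\Delta(\hat\sigma_B,\sigma)^2 .
\]
Hoeffding's inequality states that $\mathrm{Prob}[\xi>y]\leq e^{-2ky^2}$ for $y\geq0$. It implies
\[
\mathbb E\,e^{k\xi_+^2}\leq1+\int_0^\infty2ky\,e^{-ky^2}dy=2 .
\]
Together with~\eqref{eq:moment}, this shows that $\tr[W\sigma^{\otimes N}]\leq2A$ for every $\sigma$. By~\eqref{eq:dom}, the right-hand side of~\eqref{eq:jensen} is at most $2A\kappa$. The claim now follows from Markov's inequality.
\end{proof}

\section{2 $\quad$ Covariant Measurements}

We verify~\eqref{eq:moment} for the procedure of~\cite{PSTW}. It uses the random purification channel of~\cite{TWZ}, in the form of Theorem~1.1 of~\cite{PSTW}: there is a channel that, for every state $\sigma$, maps $\sigma^{\otimes n}$ to the average of $\proj\psi^{\otimes n}$ over uniformly random purifications $\psi\in\cH\otimes\cK$ of $\sigma$. After this channel, one measures $\{c_n\proj\phi^{\otimes n}d\phi\}$ and outputs $\hat\sigma=\tr_\cK\proj\phi$. On the complement of the symmetric subspace, the POVM is completed by one further outcome with an arbitrary estimate. The two steps together form a POVM on $\cH^{\otimes n}$.

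Let $n$ be even. Given $\psi$, the outcome $\phi$ has density $c_n|\langle\phi|\psi\rangle|^{2n}$. The partial trace does not increase the trace distance, so
\[
\Delta(\hat\sigma,\sigma)^2\leq1-|\langle\phi|\psi\rangle|^2\leq-2\ln|\langle\phi|\psi\rangle| .
\]
It follows that
\[
\mathbb E\,e^{\frac n2\Delta(\hat\sigma,\sigma)^2}\leq c_n\int|\langle\phi|\psi\rangle|^n\,d\phi=\frac{c_n}{c_{n/2}}\leq2^{d^2-1}.
\]
Thus~\eqref{eq:moment} holds with $b=n/2$ and $A=2^{d^2-1}$. For $k=m=n$ we have $\kappa\leq(10d)^{1/8}3^{(d^2-1)/2}$, and Corollary~\ref{cor:bars} gives
\[
\delta^2\leq\frac3n\Big((d^2-1)\ln(2\sqrt3)+\ln2+\tfrac18\ln(10d)+\ln\frac1\eps\Big)\leq\frac{4d^2+3\ln(1/\eps)}n .
\]
The last step uses $\ln(2\sqrt3)<\frac54$ and $\ln2+\frac18\ln(10d)\leq1+\frac d8\leq\frac54+\frac{d^2}{12}$ for $d\geq2$.

\section{3 $\quad$ Remarks}

The Cauchy--Schwarz step in the proof of Theorem~\ref{thm:dom} is a dual form of the argument of~\cite{CKMR}, whose consequence for operator inequalities was pointed out in~\cite{YBD}. In that argument, $v$ is any symmetric purification of $\rho^M$, and $\psi$ is averaged over \emph{all} unit vectors of $\cH\otimes\cK$. Then $G_j$ is $1/c_j$ times the projector onto the symmetric subspace, and the same computation gives the factor $c_M/c_m$. We do not claim this bound as new.

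The gain comes from averaging over a smaller family. We fix the Schmidt coefficients of $\psi$ according to the block $\lambda$, we fix its Schmidt basis on $\cK$, and we choose the purification $v$ to match. The vector $v$ is then an eigenvector of $G_M$ for its largest eigenvalue, which is at least of order $M^{-(d^2-1)/2}$ instead of $M^{-(d^2-1)}$. The shift by $d-i$ in~\eqref{eq:grid} is what makes $\lambda$ the exact maximiser in Lemma~\ref{lem:weights}.

Once~\eqref{eq:wratio} is reached, the problem is classical. The ratio of multinomial probabilities there compares sampling with and without replacement from an urn with $l_i$ balls of colour $i$. Such comparisons underlie the finite de Finetti theorem of Diaconis and Freedman~\cite{DF}, and maximal density ratios are studied in~\cite{DSW}. This ratio accounts for the part $\frac{d-1}2$ of the exponent, which belongs to the spectrum. The remaining product in~\eqref{eq:wratio} accounts for the part $\frac{d(d-1)}2$, which belongs to the eigenbasis.

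Finally, states associated with rectangular Young diagrams were already used in~\cite{CKMR} to obtain lower bounds in trace distance. Theorem~\ref{thm:lower} shows that, up to a constant depending on $d$, they are also the worst case for the multiplicative problem, for every number of spare systems.

\end{document}
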